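\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tnh}{th}
\DeclareMathOperator{\ch}{ch}

\title[A short proof of the controllability of travelling walls]
{A short proof of the approximate controllability of slow travelling walls in a ferromagnetic nanowire}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Carbou, Labb\'e and Tr\'elat on steering a slow travelling wall of the one dimensional Landau--Lifschitz equation by a small axial field, with one constant corrected. The proof consists of two energy estimates and an integration in time. It needs no mobile frame, spectral analysis or modulation. For a small initial error $\eps$ in $H^2$, the terminal error is at most $3\eps$ with the original control, and at most $\eps$ with a control depending on the initial datum. The original statement asks for the error $\eps$ with one control for all data. We show that, for the usual $H^2$ norm, no bounded control achieves this between static walls at distinct positions.
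\end{abstract}

\maketitle

\section{Introduction and main results}

In micromagnetism (see \cite{Brown}), the state of a ferromagnet is a field of unit vectors, which precesses around an effective magnetic field and relaxes towards it. Consider an infinite thin wire along the first vector of the canonical basis $(e_1,e_2,e_3)$ of $\R^3$, placed in an applied field $\delta(t)e_1$. Its magnetic moment $u(t,x)\in S^2$ obeys the Landau--Lifschitz equation
\begin{equation}\label{LL}
u_t=-u\wedge H-u\wedge(u\wedge H),\qquad H=u_{xx}-u_2e_2-u_3e_3+\delta(t)e_1 ,
\end{equation}
in which the bounded function $\delta(\cdot)$ is the control.

Equation \eqref{LL} commutes with translations in $x$ and with the rotations $R_\theta$ of angle $\theta$ about $e_1$. Write $\ch$ and $\tnh$ for the hyperbolic cosine and tangent, and set
$$M_0(x)=\Big(\tnh x,\ 0,\ \frac1{\ch x}\Big).$$
The maps $R_\theta M_0(\cdot-\sigma)$ are called \textit{walls}. Under a constant control $\delta$ they evolve into the \textit{travelling wall profiles}
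$$u^{\delta,\theta,\sigma}(t,x)=R_{\delta t+\theta}M_0(x+\delta t-\sigma).$$

Carbou and Labb\'e proved that these solutions are stable for zero and for small fields \cite{CL,CL2}, and Jizzini found the optimal range of constant fields \cite{J}. Walls driven by time dependent fields were computed in \cite{GRS}, and their linear stability was studied in \cite{GGRS}. C\^ote and Ignat \cite{CI} proved their exponential stability in $H^1$ for small fields. The control problem is due to Carbou, Labb\'e and Tr\'elat \cite{CLT}. Their main theorem, with one necessary correction, is the following. We use the norms $\|f\|=\|f\|_{L^2(\R)}$ and $\|f\|_{H^k}^2=\sum_{j\le k}\|\partial_x^jf\|^2$.

\begin{theorem}\label{thm}
There are constants $\eps_0,\delta_0>0$ with the following property. Let $|\delta_1|,|\delta_2|\le\delta_0$, $\sigma_1,\sigma_2\in\R$ and $0<\eps<\eps_0$, and let $T$ be large enough in terms of $|\sigma_2-\sigma_1|$. Consider the $S^2$-valued initial data such that
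\begin{equation}\label{init}
\|u(0)-u^{\delta_1,\theta_1,\sigma_1}(0)\|_{H^2}\le\eps\quad\text{for some }\theta_1\in\R .
\end{equation}
\begin{enumerate}
\item[(i)] Apply the control
\begin{equation}\label{control}
\delta(t)=\delta_2-\frac{\sigma_2-\sigma_1}{T}\quad(t<T),\qquad \delta(t)=\delta_2\quad(t\ge T).
\end{equation}
For every solution of \eqref{LL} satisfying \eqref{init}, there are $\theta_2,\theta_2',\sigma_2'\in\R$ such that
\begin{gather}
\|u(T)-u^{\delta_2,\theta_2,\sigma_2}(T)\|_{H^2}\le3\eps,\label{final}\\
|\theta_2'-\theta_2|+|\sigma_2'-\sigma_2|\le\eps,\qquad
\lim_{t\to+\infty}\|u(t)-u^{\delta_2,\theta_2',\sigma_2'}(t)\|_{H^2}=0 .\label{limit}
\end{gather}
The convergence is exponential.
\item[(ii)] For each datum satisfying \eqref{init}, there is a piecewise constant control for which the same conclusions hold with $\eps$ instead of $3\eps$ in \eqref{final}.
\end{enumerate}
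\end{theorem}

Theorem 1 of \cite{CLT} is stated with $\eps$ in \eqref{final} and with a single control for all data, whereas the estimates proved there involve multiplicative constants. We do not prove that literal statement, because it is false.

\begin{theorem}\label{thm2}
Let $\delta_1=\delta_2=0$ and $\sigma_1\ne\sigma_2$, and let $\eps>0$ be small enough. For every $T>0$ and every $\delta(\cdot)\in L^\infty$, some solution of \eqref{LL} satisfies \eqref{init} and
$$\|u(T)-u^{0,\theta_2,\sigma_2}(T)\|_{H^2}>\eps\quad\text{for all }\theta_2\in\R .$$
\end{theorem}

One must therefore allow a factor, as in (i), or let the control depend on the datum, as in (ii). We do not claim that the factor $3$ is optimal. The proof of Theorem~\ref{thm} is contained in Section~\ref{sec:proof}; Section~\ref{sec:sharp} serves only to justify the correction.

The argument of \cite{CLT} expands the equation in a mobile frame along $M_0$, analyses the spectrum of the linearized operator, and removes its kernel by time dependent modulation parameters. It then relies on remainder estimates, for which it refers to \cite{CL}. The energy method of \cite{CI} also needs a frame, modulation, and coercivity around a wall. None of these steps occurs here. We estimate instead the field
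$$b=u_x-e_1+u_1u,$$
which vanishes on all walls at once. It solves a parabolic equation with an explicit damping term, so it decays exponentially. In coordinates moving with the wall, $b$ also bounds the velocity of the solution, which therefore converges.

The field $b$ comes from Bogomol'nyi's completion of the square in the energy \cite{Bog}, and its use as an unknown is not new. Gustafson, Nakanishi and Tsai \cite[Section 2]{GNT}, following earlier work on the generalized Hasimoto transform, use its analogue for equivariant Landau--Lifschitz flows in the plane. Closest to us, Li, Wang and Zhao \cite[Section 1.3]{LWZ} introduce the same field for walls, and obtain Equation \eqref{bt} below in the case of no damping and no applied field. Both papers go on to use frames and modulation. What we add is that the control contributes only the term $\delta u_1b$ to this equation, and that, with damping, Equations \eqref{bt} and \eqref{vt} suffice for the whole proof. Deducing convergence from the finite length of a trajectory is a classical device for gradient flows (see \cite{Simon}).

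\section{Proof of Theorem \ref{thm}}\label{sec:proof}

The only result we quote is the local Cauchy theory \cite[Theorem 4.1]{CI}, restated in \cite[Theorem 1.1]{CF}.\footnote{The precession term has the opposite sign there. The reflection $u_2\mapsto-u_2$ exchanges the two conventions.} Let $X^k$ be the set of maps $w:\R\to S^2$ with $w-M_0\in H^k$. For $k=2,3$ and $\delta\in L^\infty$, each datum in $X^k$ generates a unique maximal solution, continuous in time with values in $X^k$. It depends continuously on the datum on compact time intervals, and it is global unless the energy $\int(|u_x|^2+u_2^2+u_3^2)\,dx$ blows up in finite time.

By a solution we mean a solution in $X^2$. Whenever we differentiate $b$ in time, we take the datum in $X^3$. Then $b\in C_tH^2$ and $b_t\in L^\infty_{t,\mathrm{loc}}L^2$, which justifies the computations. The resulting bounds on $\|b(t)\|$ and $\|b(t)\|_{H^1}$ extend to $X^2$ by density and continuous dependence.

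\subsection{Expression of the system in an adapted unknown}

For a tangent field $\xi$ along $u$, that is, $\xi\cdot u=0$, set
$$J\xi=u\wedge\xi,\qquad D_\alpha\xi=\xi_\alpha+(\xi\cdot u_\alpha)u\qquad(\alpha=t,x).$$
Thus $D_\alpha\xi$ is the tangential part of $\xi_\alpha$. In particular $D_tu_x=D_xu_t$, and $D_x$ can be integrated by parts. Moreover $D_x$ commutes with $J$, because $u_x\wedge\xi$ is parallel to $u$. Define the tangent fields
$$p=p[u]=e_1-u_1u,\qquad b=b[u]=u_x-p .$$
It is immediate that
\begin{equation}\label{rules}
D_\alpha p=-u_1u_\alpha,\qquad (D_x+u_1)p=-u_1b,\qquad \partial_xu_1+u_1^2=1+b_1 .
\end{equation}

Since $H=u_{xx}+(u_1+\delta)e_1-u$, the tangential part of $H$ is
$D_xu_x+(u_1+\delta)p=(D_x-u_1)b+\delta p$. Hence \eqref{LL} reads
\begin{equation}\label{ut}
u_t=(1-J)\big((D_x-u_1)b+\delta p\big).
\end{equation}
Now $D_tb=D_xu_t-D_tp=(D_x+u_1)u_t$, so \eqref{rules} and \eqref{ut} give
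\begin{equation}\label{bt}
\begin{split}
D_tb&=(1-J)\big((D_x+u_1)(D_x-u_1)b-\delta u_1b\big)\\
&=(1-J)\big(D_x^2b-(1+\delta u_1+b_1)b\big).
\end{split}
\end{equation}
Take the $L^2$ scalar product with $b$. The terms containing $J$ vanish, and
\begin{equation}\label{energy}
\begin{split}
\frac12\frac{d}{dt}\|b\|^2&=-\|(D_x-u_1)b\|^2-\delta\int u_1|b|^2\,dx\\
&=-\|D_xb\|^2-\int(1+\delta u_1+b_1)|b|^2\,dx .
\end{split}
\end{equation}
The energy equals $\|u_x\|^2+\|p\|^2=\|b\|^2+2\int\partial_xu_1\,dx=\|b\|^2+4$. By the first line of \eqref{energy}, it grows at most exponentially, so all solutions are global.

Next, as in \cite{CLT}, we undo the expected motion of the wall. Set
$$a(t)=\int_0^t\delta(s)\,ds,\qquad v(t,x)=R_{-a(t)}u(t,x-a(t)).$$
This subtracts $\delta(u_x+e_1\wedge u)=\delta b+\delta(1-J)p$ from the right-hand side of \eqref{ut}. Therefore
\begin{equation}\label{vt}
v_t=(1-J)(D_x-v_1)b-\delta b ,
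\end{equation}
where $J$, $D_x$ and $b$ are now those of $v$. The fields $b[u]$ and $b[v]$ differ by a translation and a rotation, so they have the same norms.

\begin{remark}\label{rem:walls}
The walls are exactly the maps $m:\R\to S^2$ such that $m-M_0\in L^2$ and $b[m]=0$ in the sense of distributions. Indeed, such a map is smooth, and $m_1'=1-m_1^2$ with $m_1\not\equiv\pm1$. Thus $m_1=\tnh(x-\sigma)$. Then $m_j'=-m_1m_j$ gives $m_j=c_j/\ch(x-\sigma)$ for $j=2,3$, with $c_2^2+c_3^2=1$. The converse is clear.
\end{remark}

\begin{remark}
Let $m$ be a wall, let $w\in X^2$ satisfy $|w_x|\le2$, and put $z=w-m$. Then
\begin{equation}\label{bz}
b[w]=z_x+w_1z+z_1m,
\end{equation}
and $\|w_1z+z_1m\|_{H^j}\le C\|z\|_{H^j}$ for $j=0,1$. Consequently
\begin{equation}\label{compare}
\|b[w]\|_{H^1}\le C\|w-m\|_{H^2},\qquad
\|w-m\|_{H^2}\le C\big(\|w-m\|+\|b[w]\|_{H^1}\big).
\end{equation}
Since $\|f\|_\infty\le\|f\|_{H^1}$, the condition $|w_x|\le2$ holds whenever $\|w-m\|_{H^2}\le1$ or $\|b[w]\|_{H^1}\le1$.
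\end{remark}

\subsection{Stability estimates, and end of the proof}

\begin{proposition}\label{prop}
Let $0<d<1$. There are $\eta_0,\gamma,C>0$ such that, if $\|\delta\|_\infty\le d$ and $\eta=\|u(0)-M_0\|_{H^2}\le\eta_0$, then some wall $m=R_\theta M_0(\cdot-\sigma)$ satisfies
\begin{gather}
\|v(t)-m\|_{H^2}\le C\eta e^{-\gamma t}\quad\text{for all }t\ge0,\label{conv}\\
|\sigma|\le\Big(\frac1{\sqrt2}+C\eta+C\|\delta\|_\infty\Big)\eta .\label{shift}
\end{gather}
\end{proposition}

\begin{proof}
All constants depend only on $d$.

\smallskip\noindent
\textit{Decay of $b$.} Consider a time interval starting at $0$ on which $\|b\|_{H^1}\le(1-d)/2$. There $1+\delta u_1+b_1\ge(1-d)/2$ and $|u_x|\le2$, whence $|b_x|^2\le|D_xb|^2+4|b|^2$. So \eqref{energy} gives
\begin{equation}\label{E0}
\frac{d}{dt}\|b\|^2\le-\frac{1-d}5\,\|b\|_{H^1}^2 .
\end{equation}
To estimate $b_x$, insert in \eqref{bt} the expressions
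$$D_tb=b_t+(b\cdot u_t)u,\qquad D_x^2b=b_{xx}+(2b_x\cdot u_x+b\cdot u_{xx})u+(b\cdot u_x)u_x .$$
As $|b|\le1$, the relations $u_x=b+p$ and \eqref{ut} imply $|u_{xx}|+|u_t|\le C(1+|b_x|)$. We obtain
$$b_t=b_{xx}-u\wedge b_{xx}+F,\qquad |F|\le C(|b|+|b_x|),$$
and therefore
\begin{equation}\label{E1}
\frac{d}{dt}\|b_x\|^2=-2\|b_{xx}\|^2-2\langle F,b_{xx}\rangle\le\frac12\|F\|^2\le C_1\|b\|_{H^1}^2 .
\end{equation}
Let $K=5(C_1+1)/(1-d)$ and $\mathcal V=K\|b\|^2+\|b_x\|^2$. By \eqref{E0} and \eqref{E1},
$$\mathcal V'\le-\|b\|_{H^1}^2\le-\mathcal V/K .$$
Moreover $\|b\|_{H^1}^2\le\mathcal V$, and $\mathcal V(0)\le C\eta^2$ by \eqref{compare}. If $\eta_0$ is small, $\|b\|_{H^1}$ thus never reaches $(1-d)/2$, and, with $\gamma=1/(2K)$,
\begin{equation}\label{decay}
\|b(t)\|_{H^1}\le C\eta e^{-\gamma t}\quad\text{for all }t\ge0 .
\end{equation}

\smallskip\noindent
\textit{Convergence of $v$.} By \eqref{vt} and \eqref{decay}, $\|v_t\|\le C\eta e^{-\gamma t}$. Integrating in time, we find a map $m:\R\to S^2$ with $\|v(t)-m\|\le C\eta e^{-\gamma t}$. Letting $t\to+\infty$ in \eqref{decay} gives $b[m]=0$ in the sense of distributions. By Remark~\ref{rem:walls}, $m=R_\theta M_0(\cdot-\sigma)$ for some $\sigma$ and some $|\theta|\le\pi$. Now \eqref{conv} follows from \eqref{compare} and \eqref{decay}.

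\smallskip\noindent
\textit{Position of the limit.} At $t=0$, \eqref{conv} gives $\|m-M_0\|_{H^2}\le C\eta$. Evaluating $m-M_0$ at $x=0$, we get $|\theta|+|\sigma|\le C\eta$. To obtain the constant in \eqref{shift}, multiply \eqref{vt} by $p=p[v]$, integrate by parts, and use \eqref{rules}:
$$\langle v_t,p\rangle=\int v_1|b|^2\,dx-\delta\langle b,p\rangle .$$
Since $M_0'=p[M_0]$, we have $\|p-M_0'\|\le2\|v-M_0\|\le C\eta$. It follows that
$$|\langle m-v(0),M_0'\rangle|\le\int_0^\infty|\langle v_t,M_0'\rangle|\,dt\le C\eta(\eta+\|\delta\|_\infty).$$
As $\|M_0'\|^2=2$ and $(e_1\wedge M_0)\cdot M_0'=0$, Taylor's formula gives $\langle m-M_0,M_0'\rangle=-2\sigma+O(\eta^2)$. Finally $|\langle v(0)-M_0,M_0'\rangle|\le\sqrt2\,\eta$, and \eqref{shift} follows.
\end{proof}

We now prove Theorem~\ref{thm}. Take the constants of Proposition~\ref{prop} for $d=1/2$. Choose $\eps_0\le\eta_0$ and $\delta_0\le1/4$ so that $1/\sqrt2+C\eps_0+2C\delta_0\le3/4$.

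For (i), let $T\ge|\sigma_2-\sigma_1|/\delta_0$ be positive and such that $Ce^{-\gamma T}\le1/2$. The control \eqref{control} satisfies $\|\delta\|_\infty\le2\delta_0$, and $a(t)=\delta_2t+\sigma_1-\sigma_2$ for $t\ge T$. Apply the proposition to the solution $R_{-\theta_1}u(t,x+\sigma_1)$, and set
$$\theta_2=\theta_2'=\theta_1+\theta+\sigma_1-\sigma_2,\qquad \sigma_2'=\sigma_2+\sigma .$$
Then $|\sigma|\le3\eps/4$, and \eqref{conv} becomes
$$\|u(t)-u^{\delta_2,\theta_2',\sigma_2'}(t)\|_{H^2}\le C\eps e^{-\gamma t}\quad\text{for }t\ge T .$$
This proves \eqref{limit}. Next, $|M_0'|^2=|M_0''|^2=\ch^{-2}x$ and $|M_0'''|^2=\ch^{-2}x+3\ch^{-4}x$, so $\|M_0'\|_{H^2}^2=10$. The left-hand side of \eqref{final} is therefore at most $\eps/2+\sqrt{10}\,|\sigma|<3\eps$.

For (ii), fix $\tau>0$ with $Ce^{-\gamma\tau}\le1/3$, and use the zero control on $[0,\tau)$. By the proposition, $u(\tau)$ is within $\eps/3$ in $H^2$ of a wall centred at some $\tilde\sigma_1$ with $|\tilde\sigma_1-\sigma_1|\le\eps_0$. From time $\tau$ on, apply (i) with $(\eps,\sigma_1,\sigma_2,T)$ replaced by $(\eps/3,\tilde\sigma_1,\sigma_2-\delta_2\tau,T-\tau)$. This ends the proof. \qed

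\begin{remark}
Let $T>0$ be any time with $|\delta_2-(\sigma_2-\sigma_1)/T|\le\delta_0$, as in \cite{CLT}. The same argument gives (i) with $(5/2+Ce^{-\gamma T})\eps$ in place of $3\eps$.
\end{remark}

\section{Proof of Theorem \ref{thm2}}\label{sec:sharp}

We perturb a wall lying on the boundary of the set \eqref{init}, far from its centre.

For small $\eps$, there is a small $s>0$ such that $W=M_0(\cdot-s)$ satisfies $\|M_0-W\|_{H^2}=\eps$ and $\langle1/\ch,W_3\rangle_{H^2}>0$. After a translation, $\sigma_1=s$. For $w\in X^2$, set $\alpha_j=\langle w_j,W_3\rangle_{H^2}$ for $j=2,3$, and
$$f(w)=\min_\theta\|w-R_\theta W\|_{H^2}^2=\|w-W\|_{H^2}^2+2\alpha_3-2\sqrt{\alpha_2^2+\alpha_3^2}.$$
Condition \eqref{init} means $f(u(0))\le\eps^2$. At $w=M_0$ we have $\alpha_2=0<\alpha_3$, so
\begin{equation}\label{fexp}
f(M_0+z)=\eps^2+2\langle z,N\rangle+O(\|z\|_{H^2}^2),\qquad N=(1-\partial_x^2+\partial_x^4)(M_0-W).
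\end{equation}
Let $M_1=(1/\ch x,0,-\tnh x)$ and $n=N\cdot M_1$. We have $N\cdot e_2=0$, and expanding $M_0$ and $W$ in powers of $e^{-|x|}$ gives
\begin{equation}\label{tail}
\lim_{x\to\pm\infty}e^{|x|}n(x)=c_\pm,\qquad c_\pm=\pm2(e^{\pm s}-1)\ne0 .
\end{equation}
Suppose that the theorem fails for some $T$ and some $\delta\in L^\infty$.

\subsection{The integral of the control}

The set $I$ of those $\sigma$ for which $f(M_0(\cdot-\sigma))\le\eps^2$ is nonempty and bounded. By \eqref{vt}, $R_{a(t)}M_0(x+a(t)-\sigma)$ solves \eqref{LL}. Our supposition, applied to these solutions, says that the translation by $\sigma_1-\sigma_2-a(T)$ maps $I$ into itself. Hence
\begin{equation}\label{aT}
a(T)=\sigma_1-\sigma_2\ne0 .
\end{equation}
The supposition now reads: for every solution,
\begin{equation}\label{inv}
f(v(0))\le\eps^2\quad\Longrightarrow\quad f(v(T))\le\eps^2 .
\end{equation}

\subsection{Linearization}

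Identify a complex function $r$ with the tangent field $(\operatorname{Re}r)M_1+(\operatorname{Im}r)e_2$ along $M_0$; this is the frame of \cite{CLT}. The operators $J$ and $D_x$ along $M_0$ become $i$ and $\partial_x$. Given $r_0\in C_c^\infty(\R,\mathbb C)$, let $r$ solve the linear parabolic equation
\begin{equation}\label{lin}
r_t=A(t)r,\quad r(0)=r_0,\qquad A(t)=\big((1-i)(\partial_x-\tnh x)-\delta(t)\big)(\partial_x+\tnh x).
\end{equation}
Take $v(0)=(M_0+\eta r_0)/|M_0+\eta r_0|$ with $\eta\to0^+$, and put $z=v-M_0$. Constants may now depend on $T$, $\delta$ and $r_0$.

As long as $\|b\|_{H^1}\le1$, the proof of \eqref{E1} applies, with $C_1$ depending on $\|\delta\|_\infty$. With \eqref{energy} and Gronwall's lemma, this gives $\|b\|_{H^1}=O(\eta)$ on $[0,T]$. Then $\|z\|_{H^2}=O(\eta)$ on $[0,T]$, by \eqref{vt} and \eqref{compare}. Let $\rho$ be the part of $z$ orthogonal to $M_0$. Since $z\cdot M_0=-|z|^2/2$, we have $z=\rho+O_{H^2}(\eta^2)$. Equations \eqref{bz} and \eqref{vt} give in turn
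$$b[v]=(\partial_x+\tnh x)\rho+O_{H^1}(\eta^2),\qquad \rho_t=A(t)\rho+O_{L^2}(\eta^2).$$
As $\operatorname{Re}\langle A(t)\phi,\phi\rangle\le\|\delta\|_\infty\|\phi\|^2$ for $\phi\in H^2$, Gronwall's lemma yields $\rho=\eta r+O_{L^2}(\eta^2)$. By \eqref{fexp},
$$f(v(t))=\eps^2+2\eta\,\lambda(r(t))+O(\eta^2),\qquad \lambda(r)=\operatorname{Re}\int nr\,dx .$$
By \eqref{inv}, $\lambda(r_0)<0$ thus implies $\lambda(r(T))\le0$. Since $\lambda\neq0$, the real linear form $r_0\mapsto\lambda(r(T))$ must vanish on $\ker\lambda$. So there is $\kappa\in\R$ such that
\begin{equation}\label{kappa}
\lambda(r(T))=\kappa\,\lambda(r_0)\quad\text{for all }r_0\in C_c^\infty(\R,\mathbb C).
\end{equation}

\subsection{Distant perturbations, and end of the proof}

Fix a sign $\pm$ and set $g=e^{\mp x}r$. Equation \eqref{lin} becomes
$$g_t=(1-i)(g_{xx}\pm2g_x)-\delta(g_x\pm2g)+Vg,\qquad V=\frac{2(1-i)}{\ch^2x}-\delta(\tnh x\mp1).$$
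The potential $V$ is bounded, and tends to $0$ as $x\to\pm\infty$, uniformly in $t$. Without $V$, the evolution from time $t'$ to time $t$ is the convolution with a complex Gaussian. This Gaussian has integral $e^{\mp2(a(t)-a(t'))}$, and its $L^1$ norm is bounded for $0\le t'<t\le T$.

Fix $\chi\in C_c^\infty(\R)$ with $\int\chi=1$, and let $G$ be the solution without $V$ starting from $\chi$. Choose $r_0=e^{\pm x}\chi(x-y)$. The Duhamel series for $g$ converges in $L^1$, and Duhamel's formula with Gronwall's lemma gives
$$\|g(T)-G(T,\cdot-y)\|_{L^1}\le C\int_0^T\|V(t)\,G(t,\cdot-y)\|_{L^1}\,dt,$$
with $C$ independent of $y$. The right-hand side tends to $0$ as $y\to\pm\infty$, by dominated convergence.

By \eqref{tail}, the function $e^{\pm x}n$ is bounded and tends to $c_\pm$ at $\pm\infty$. Since $\lambda(r)=\operatorname{Re}\int e^{\pm x}n\,g\,dx$, we obtain
$$\lambda(r_0)\to c_\pm,\qquad \lambda(r(T))\to c_\pm e^{\mp2a(T)}\qquad\text{as }y\to\pm\infty .$$
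Using both signs in \eqref{kappa} gives $\kappa=e^{-2a(T)}=e^{2a(T)}$. This contradicts \eqref{aT}. \qed

\end{document}
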